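# Sharp Sobolev regularity, Lipschitz points and Gateaux differentiability of the best approximation operator in vector-valued Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a compact Hausdorff space and $B$ the operator of best uniform approximation from a finite-dimensional Haar subspace of $C(X,\mathbb R^k)$. We show that on every line $B$ is locally absolutely continuous, with a locally square-integrable derivative, and that its restriction to every finite-dimensional affine subspace is differentiable almost everywhere. If $k\ge2$ and $X$ is infinite, the integrability exponent 2 cannot be increased for any Haar subspace. For complex polynomials on an interval, every $W^{1,2}$ curve of purely imaginary polynomials is the image of a segment under $B$. For every $X$ we also characterize the functions outside the subspace at which $B$ is Lipschitz continuous and those at which it is Gateaux differentiable.

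*Keywords:* Complex and vector-valued Chebyshev approximation; Metric projection; Lipschitz continuity; Gateaux derivative; Sobolev regularity

## 1. Introduction

Let $X$ be a compact Hausdorff space and give $Z=C(X,\mathbb R^k)$ the norm $\|f\|=\max_{x\in X}|f(x)|$, where $|\cdot|$ is the Euclidean norm. Let $G\ne Z$ be a Haar subspace of dimension $n\ge1$. By the theorem of Zukhovitskii and Stechkin [19], this amounts to saying that each $f\in Z$ has exactly one best approximation $Bf$ in $G$, and we use the hypothesis in that form. Complex approximation is the case $k=2$.

The operator $B$ is *Hölder of order $\alpha$ at $f$* if
$$\|Bh-Bf\|\le\lambda\|h-f\|^\alpha$$
for some $\lambda$ and all $h$ near $f$, and *Lipschitz at $f$* if this holds with $\alpha=1$. It is *Gateaux differentiable at $f$* if the two-sided limit $\lim_{t\to0}(B(f+t\varphi)-Bf)/t$ exists for every $\varphi\in Z$.

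For $k=1$ best approximations are strongly unique, and so $B$ is Lipschitz at every function [6]. For $k\ge2$ there is in general only strong unicity of order 2,
$$\|f-g\|^2\ge\|f-Bf\|^2+\gamma\|g-Bf\|^2,\qquad g\in G, \tag{1}$$
with $\gamma=\gamma(f)>0$, which gives the Hölder order $\frac12$ [1,14,16]. Bartelt and Swetits [2] observed that orthogonal projections in Hilbert space have the same order of strong unicity and yet are Lipschitz. They conjectured that $B$ is Lipschitz at every function when $X$ is finite, and proved this in [3]. On general compact sets the Lipschitz condition is known to fail (see the account in [12]). This leaves the questions of where it holds and of what takes its place.

Our main result is that a Lipschitz condition always holds in mean square. For all $X$, $G$, $f$ and $\varphi$, the curve $t\mapsto B(f+t\varphi)$ is absolutely continuous on bounded intervals, and
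$$\int_{-T}^{T}\Big\|\frac{d}{dt}B(f+t\varphi)\Big\|^2dt<\infty. \tag{2}$$
Nothing beyond continuity is required of $f$ and $\varphi$. More generally, Theorem 7 gives local $W^{1,2}$ regularity and differentiability almost everywhere when a Haar subspace and a function outside it both depend in a $C^{1,1}$ manner on finitely many parameters. It also bounds the exceptional sets for each Hölder order between $\frac12$ and 1. Theorem 18 extends it to unital $C^*$-algebras.

Nothing better than (2) is true in general. For complex polynomials on an interval, every $W^{1,2}$ curve of purely imaginary polynomials is the image of a segment (Theorem 9). When $k\ge2$, the exponent 2 is sharp for every Haar subspace on every infinite $X$ (Corollary 16). Moreover, (2) is not a consequence of (1), even with a uniform $\gamma$ (Example 11).

The closest earlier result that we know is due to Ross and Witt Nyström [18]. They proved that the minimizer of $F(t,\cdot)$ is differentiable almost everywhere if $F(t,y)+C|t|^2-c|y|^2$ is convex for some $C,c>0$. The squared uniform norm is usually not strongly convex on $G$. Like them, we control the minimizer through subgradients of the minimum value, and Lemma 2 supplies the missing convexity. To our knowledge the Sobolev estimate, the sharp exceptional sets and the converse theorem are new.

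We then turn to individual functions $f\notin G$. Theorem 12 is a necessary and sufficient condition of Kolmogorov type for $B$ to be Lipschitz at $f$. It contains both the strongly unique case and the theorem of [3].

Gateaux differentiability has been characterized for real functions [9,13] and for finite $X$ [2]. In both cases it holds exactly when the extreme points of the error form a reference. The complex case was also studied by Kovtunets [10,11]; we have not been able to consult these two notes. Theorem 14 gives the characterization for all $X$ and $k$, and it involves a further condition on the error near its extreme points. It follows that, for metrizable $X$, the operator is Lipschitz and Gateaux differentiable on a dense set. Density was proved for finite $X$ in [2]. For Lipschitz continuity in the complex case it follows from Blatt's theorem [4] under a restriction on the isolated points of $X$.

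## 2. Definitions and preliminaries

The operator $B$ is continuous, $\|Bh\|\le2\|h\|$, and $B(ch+g)=cBh+g$ for $c\in\mathbb R$ and $g\in G$. In particular $B$ is Lipschitz at each element of $G$. At other functions we may assume that $f$ is *normalized*, meaning that $\|f\|=1$ and $Bf=0$.

For a positive Radon measure $\nu$ on $X$ write $[u,v]_\nu=\int\langle u,v\rangle\,d\nu$. For $e\in Z$ let $E(e)=\{x:|e(x)|=\|e\|\}$.

**Definition 1.** Let $e\neq0$. A probability measure $\mu$ is *extremal* for $e$ if
$$[e,e]_\mu=\|e\|^2,\qquad [e,g]_\mu=0\quad(g\in G). \tag{3}$$
The set of these measures is $M(e)$. A *reference* for $e$ is a finite set that is minimal among the supports of measures in $M(e)$.

The first condition in (3) says that $\mu$ is supported in $E(e)$. The standard characterization of best approximations states that $Be=0$ if and only if $M(e)\neq\emptyset$, and that in this case $e$ has a reference ([7]; [2, Theorems 8 and 9]).

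For normalized $f$ we use the notation
$$E=E(f),\qquad \sigma=1-|f|^2,\qquad a(x)(g)=\langle f(x),g(x)\rangle .$$
Thus $a$ maps $X$ continuously into the unit ball of $G^*$. Points $x_1,\dots,x_q\in E$ form a reference if and only if, up to a scalar, there is exactly one linear relation $\sum\lambda_ia(x_i)=0$, and its coefficients can be taken positive [2, Propositions 11 and 13].

The first lemma adapts the classical argument for the necessity of Haar's condition.

**Lemma 2.** *Let $e\ne0$ and $Be=0$.*

(i) *If $e_j\to e$ and $\mu_j\in M(e_j)$, every weak\* cluster point of $(\mu_j)$ lies in $M(e)$.*

(ii) *There is $\kappa>0$ such that $[g,g]_\mu\ge\kappa\|g\|^2$ for all $g\in G$ and $\mu\in M(e)$.*

**Proof.** The conditions (3) are closed. This proves (i) and shows that $M(e)$ is compact. For (ii) it is therefore enough to show that an element $g\in G$ vanishing on $\operatorname{supp}\mu$ is zero. Assume $\|e\|=1$ and $\|g\|\le1$, and put $h=(1-|g|)e$. Then $\|h\|=1$ and $\mu\in M(h)$, so $Bh=0$. Since $\|h-g\|\le1$, uniqueness gives $g=0$. □

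Let $f$ be normalized and let $u$ be a continuous real function with $u\le c$ on $E$. By compactness,
$$u(x)\le c+o(1)\ \text{ as }\sigma(x)\to0,\qquad \max_X(tu-\sigma)\le ct+o(t)\ \text{ as }t\downarrow0. \tag{4}$$

**Lemma 3.** *Let $f$ be normalized, $w\in Z$ and $c=\max_E\langle f,w\rangle$. Suppose that $0<t_j\to0$ and $r_j=f+t_jw+o(t_j)$ in $Z$. Then $\|r_j\|^2=1+2ct_j+o(t_j)$, and uniformly on $E(r_j)$,*
$$\sigma=o(t_j),\qquad \langle f,w\rangle=c+o(1).$$

**Proof.** Uniformly on $X$ we have $|r_j|^2=1-\sigma+2t_j\langle f,w\rangle+o(t_j)$. Evaluation on $E$ gives $\|r_j\|^2\ge1+2ct_j+o(t_j)$. Hence, on $E(r_j)$,
$$0\le\sigma\le2t_j(\langle f,w\rangle-c)+o(t_j).$$
So $\sigma\to0$ there, and (4) gives $\langle f,w\rangle\le c+o(1)$. The displayed inequalities now yield all three assertions. □

The next lemma turns approximate optimality into exact optimality for a nearby function.

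**Lemma 4.** *Let $\nu$ be a positive measure with $[g,g]_\nu\ge\kappa\|g\|^2$ on $G$, where $\kappa>0$. Suppose that $r\in Z$ satisfies $|r|\ge\|r\|-\varepsilon$ on $\operatorname{supp}\nu$ and $|[r,g]_\nu|\le\varepsilon\|g\|$ on $G$. Then there is $\tilde r\in Z$ with $B\tilde r=0$ and $\|\tilde r-r\|\le(1+3/\kappa)\varepsilon$.*

**Proof.** The orthogonal projection $g_0$ of $r$ on $G$ in $L^2(\nu)$ satisfies $\kappa\|g_0\|^2\le[r,g_0]_\nu\le\varepsilon\|g_0\|$. Put $r'=r-g_0$ and $\rho=\min_{\operatorname{supp}\nu}|r'|$. Then $\|r'\|-\rho\le\varepsilon+2\varepsilon/\kappa$.

If $\rho=0$, take $\tilde r=0$. Otherwise take $\tilde r=\rho r'/\max(\rho,|r'|)$, for which a multiple of $|r'|\,d\nu$ is extremal. In both cases $\|\tilde r-r'\|=\|r'\|-\rho$. □

We now introduce the class of maps that describes the regularity of $B$. Let $K\subset\mathbb R^m$ be a convex body, that is, a compact convex set with interior points.

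**Definition 5.** A map $b$ from $K$ to a finite-dimensional normed space is *dominated* if there are a function $\Psi:K\to\mathbb R$ and a bounded family of vectors $\xi_s\in\mathbb R^m$ such that
$$\|b(t)-b(s)\|^2\le\Psi(t)-\Psi(s)-\langle\xi_s,t-s\rangle,\qquad s,t\in K. \tag{5}$$

In that case $\Psi$ is the upper envelope of the affine functions $\ell_s(t)=\Psi(s)+\langle\xi_s,t-s\rangle$, so it is convex and Lipschitz. We write $\mathcal H^d$ for Hausdorff measure. On an interval, $W^{1,2}$ denotes the absolutely continuous maps with square-integrable derivative.

**Proposition 6.** (i) *A dominated map is in $W^{1,2}$ on every segment in $K$, and in $W^{1,2}(\operatorname{int}K)$.*

(ii) *For $\frac12<\alpha\le1$, a dominated map is Hölder of order $\alpha$ at $\mathcal H^{m-2+2\alpha}$-almost every interior point. It is differentiable almost everywhere.*

(iii) *If $m=1$, every $W^{1,2}$ map on $K$ is dominated.*

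**Proof.** (i) Adding (5) to the same inequality with $s$ and $t$ interchanged gives $2\|b(t)-b(s)\|^2\le\langle\xi_t-\xi_s,t-s\rangle$. So $b$ is continuous. For successive points $t_0,\dots,t_N$ of a segment with unit direction $u$,
$$\sum_{i=1}^N\frac{\|b(t_i)-b(t_{i-1})\|^2}{|t_i-t_{i-1}|}\le\frac12\langle\xi_{t_N}-\xi_{t_0},u\rangle\le\sup_s|\xi_s|.$$
By F. Riesz's characterization of $W^{1,2}$, the map $b$ is absolutely continuous on the segment, and the $L^2$ norm of its derivative is bounded independently of the segment. Fubini's theorem gives $b\in W^{1,2}(\operatorname{int}K)$.

(ii) The distribution $\nu=\Delta\Psi$ is a positive Radon measure on $\operatorname{int}K$. Let $U(s,r)$ denote the open ball, and suppose $U(s,3r)\subset K$. The function $u(y)=(\Psi-\ell_s)(s+y)$ is convex and nonnegative with $u(0)=0$. Hence $u(y)\le\langle\nabla u(y),y\rangle$ almost everywhere.

Choose a smooth $\theta\ge0$ equal to 1 on $[0,2]$ and to 0 on $[\frac52,\infty)$. Put $\chi(y)=\int_{|y|}^\infty v\theta(v)\,dv$, so that $\nabla\chi(y)=-\theta(|y|)y$. Integration by parts gives
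$$\int\chi\Big(\frac{t-s}r\Big)d\nu(t)=r^{-2}\int\theta\Big(\frac{|y|}r\Big)\langle\nabla u(y),y\rangle\,dy\ge r^{-2}\int_{|y|<2r}u .$$
For $|y|\le r$, convexity bounds $u(y)$ by the mean of $u$ over $U(y,r)$. With (5) this yields
$$\sup_{|t-s|\le r}\|b(t)-b(s)\|^2\le C_m\,r^{2-m}\,\nu(U(s,3r)).$$
Put $d=m-2+2\alpha$. The set where $\limsup_{r\to0}r^{-d}\nu(U(s,r))=\infty$ is $\mathcal H^d$-null [15, Theorem 6.9], and outside it $b$ is Hölder of order $\alpha$. The case $\alpha=1$ and Stepanov's theorem give differentiability almost everywhere.

(iii) Let $w$ be the uncentered Hardy–Littlewood maximal function of $\|b'\|$, extended by zero. Then $w\in L^2$. Choose $\Psi$ with $\Psi''=2w^2$ and put $\xi_s=\Psi'(s)$. Between $s$ and $t$ we have $w\ge\|b(t)-b(s)\|/|t-s|$. The right side of (5) equals $2\int_s^t(t-v)w(v)^2dv$, which is therefore at least $\|b(t)-b(s)\|^2$. □

## 3. Main results

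A map into $Z$ is of class $C^{1,1}$ if it is Fréchet differentiable with locally Lipschitz derivative. In the next theorem this concerns only the parameter $t$.

**Theorem 7.** *Let $\Omega\subset\mathbb R^m$ be open and let $t\mapsto f_t,g_{1,t},\dots,g_{n,t}$ be $C^{1,1}$ maps of $\Omega$ into $C(X,\mathbb R^k)$. Suppose that for each $t$ the $g_{i,t}$ form a basis of a Haar subspace $G_t$ and that $f_t\notin G_t$. Let $b(t)\in\mathbb R^n$ be the coefficient vector of the best approximation to $f_t$ from $G_t$. Then $b$ is dominated on every convex body in $\Omega$. Consequently:*

(i) *$b\in W^{1,2}_{\rm loc}(\Omega)$, and $b$ is in $W^{1,2}$ on every compact segment in $\Omega$;*

(ii) *$b$ is differentiable almost everywhere;*

(iii) *for $\frac12<\alpha\le1$, $b$ is Hölder of order $\alpha$ at every point outside an $\mathcal H^{m-2+2\alpha}$-null set.*

**Proof.** Fix a convex body $K\subset\Omega$ and write
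$$A_tc=\sum c_ig_{i,t},\qquad e_t=f_t-A_tb(t),\qquad d(t)=\|e_t\|.$$
The maps $A_t$ are uniformly bounded below on $K$, and $\|A_tb(t)\|\le2\|f_t\|$. So $b$ is bounded on $K$. As $t\to s$, each limit point of $b(t)$ gives a best approximation to $f_s$. Hence $b$ is continuous.

By (3), the pairs $(s,\mu)$ with $s\in K$ and $\mu$ extremal for $e_s$ relative to $G_s$ form a compact set. Lemma 2(ii) and continuity give one $\kappa>0$ such that
$$[A_sc,A_sc]_\mu\ge\kappa|c|^2\qquad(c\in\mathbb R^n) \tag{6}$$
for all these pairs. Choose an extremal measure for each $s$ and denote its form by $[\cdot,\cdot]_s$.

For $s,t\in K$ put
$$\beta=b(t)-b(s),\qquad r=f_t-f_s-(A_t-A_s)b(s).$$
Then $e_t=e_s+r-A_t\beta$. Using (3),
$$d(t)^2\ge[e_t,e_t]_s=d(s)^2+2[e_s,r]_s-2[e_s,(A_t-A_s)\beta]_s+[r-A_t\beta,r-A_t\beta]_s .$$
We estimate the last three terms, with constants independent of $s$ and $t$. By Taylor's formula there are uniformly bounded vectors $p_s$ with
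$$2[e_s,r]_s\ge\langle p_s,t-s\rangle-C|t-s|^2 .$$
The next term is at most $C|t-s||\beta|\le\frac\kappa4|\beta|^2+C'|t-s|^2$ in absolute value. Since $\beta$ is bounded, $r-A_t\beta=-A_s\beta+O(|t-s|)$. So by (6) the last term is at least $\frac\kappa2|\beta|^2-C|t-s|^2$. Altogether,
$$\frac\kappa4|b(t)-b(s)|^2\le d(t)^2-d(s)^2-\langle p_s,t-s\rangle+C_1|t-s|^2 .$$
This is (5) with $\Psi(t)=\frac4\kappa(d(t)^2+C_1|t|^2)$ and $\xi_s=\frac4\kappa(p_s+2C_1s)$. Proposition 6 gives (i)–(iii). □

For instance, let $X\subset\mathbb C$ be any compact set with more than $N\ge1$ points, and let $t\mapsto\Phi_t\in C(X,\mathbb C)$ be a $C^{1,1}$ family of injective maps. Take $f_t=\Phi_t^N$ and let $G_t$ be the complex span of the lower powers. Then the monic Chebyshev polynomial of degree $N$ of the moving set $\Phi_t(X)$ has properties (i)–(iii).

**Corollary 8.** *For all $f,\varphi\in Z$ the curve $t\mapsto B(f+t\varphi)$ is in $W^{1,2}$ on every bounded interval. The restriction of $B$ to any finite-dimensional affine subspace $V\subset Z$ is differentiable almost everywhere on $V$.*

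**Proof.** On a line that meets $G$ the operator is affine, and on any other line Theorem 7 applies. If $V\subset G$, then $B$ is the identity on $V$. Otherwise $V\cap G$ is a closed null subset of $V$, and Theorem 7 applies to its complement. □

The following theorem is a converse.

**Theorem 9.** *Let $X=[-1,1]$, let $G$ be the complex polynomials of degree at most $N$, where $N\ge0$, and let $\Pi\subset G$ be the real ones.*

(i) *For every dominated map $p:K\to\Pi$ there is an affine map $t\mapsto f_t\in C(X,\mathbb C)$ with $f_t\notin G$ and $Bf_t=ip(t)$ for all $t\in K$.*

(ii) *A curve $p:[0,1]\to\Pi$ satisfies $ip(t)=B(f+t\varphi)$ for some $f,\varphi$ if and only if $p\in W^{1,2}$.*

(iii) *Let $\frac12<\alpha\le1$ and $S\subset[0,1]$. There are $f,\varphi$ such that $t\mapsto B(f+t\varphi)$ is Hölder of order $\alpha$ at no point of $S$ if and only if $\mathcal H^{2\alpha-1}(S)=0$.*

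**Proof.** (i) Add a constant to $\Psi$ so that $\ell_s\ge\frac12$ on $K$ for all $s$. Then
$$\|p(s)-p(t)\|^2\le\Psi(t)-\ell_s(t)\le\Psi(t)^2-\ell_s(t)^2 .$$
Let $\Sigma$ be the closed convex hull of the pairs $(\pm\ell_s,p(s))$, $s\in K$. It is a compact convex set of finite dimension. By convexity,
$$\ell(t)^2+\|r-p(t)\|^2\le\Psi(t)^2\qquad\big((\ell,r)\in\Sigma,\ t\in K\big). \tag{7}$$
Using a Peano curve, choose a continuous map $x\mapsto(\ell^x,r^x)$ of $X$ into $\Sigma$ that maps each of $N+2$ disjoint subintervals onto $\Sigma$. Define
$$f_t(x)=\ell^x(t)+i\,r^x(x).$$
This is continuous in $x$ and affine in $t$, and $\|f_t-ip(t)\|\le\Psi(t)$ by (7).

Where $(\ell^x,r^x)=(\pm\ell_t,p(t))$, the function $f_t-ip(t)$ equals $\pm\Psi(t)$. It therefore takes these two values alternately at $N+2$ points. If some $g\in G$ had $\|f_t-g\|<\Psi(t)$, then $\operatorname{Re}g$ would have $N+1$ sign changes, which is impossible. So $Bf_t=ip(t)$, and the distance from $f_t$ to $G$ is $\Psi(t)>0$.

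(ii) Combine (i), Proposition 6(iii) and Corollary 8.

(iii) Necessity follows from Theorem 7, since $B$ is affine on lines that meet $G$. Conversely, let $\mathcal H^{2\alpha-1}(S)=0$. Choose nondegenerate intervals $I_j\subset[0,1]$ and numbers $M_j\to\infty$ such that each point of $S$ lies in infinitely many $I_j$ and $\sum M_j^2|I_j|^{2\alpha-1}<\infty$. Let $p$ be a primitive of
$$\Big(\sum_jM_j^2|I_j|^{2\alpha-2}\mathbf 1_{I_j}\Big)^{1/2}\in L^2 .$$
Its increment over $I_j$ is at least $M_j|I_j|^\alpha$, so it is Hölder of order $\alpha$ at no point of $S$. Regard $p(t)$ as a constant polynomial and apply (ii). □

**Remark 10.** In Theorem 7, $C^{1,1}$ cannot be replaced by $C^{1,\beta}$ with $0<\beta<1$. Let $b:[0,1]\to\mathbb R$ be nowhere differentiable with $|b(t)-b(s)|^2\le|t-s|^{1+\beta}$. Let $x\mapsto(\varepsilon(x),s(x))\in[-1,1]\times[0,1]$ be continuous and map each of the above subintervals onto the rectangle. The $C^{1,\beta}$ family
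$$f_t(x)=\varepsilon(x)\big(2-|t-s(x)|^{1+\beta}\big)+ib(s(x))$$
has $\|f_t-ib(t)\|=2$ for $0\le t\le1$. The same alternation argument gives $Bf_t=ib(t)$.

**Example 11.** In a general normed space, (1) with a uniform $\gamma$ does not imply Corollary 8. On $\mathbb C$ let $W=\sum_{j\ge0}W_j$, where $W_j(re^{i\theta})=r3^{-j}\cos3^j\theta$. This function is odd. Norm $\mathbb C\times\mathbb R$ by taking as unit ball the convex hull of $(0,\pm1)$ and the points $(w,W(w))$, $|w|=1$. Then $\|(z,y)\|\ge|z|=\|(z,W(z))\|$.

Let $\|(z,y)\|=1$, $z=|z|u$ with $|u|=1$, and $\delta=\sqrt{1-|z|}$. Write $(z,y)=\int(w,W(w))\,d\nu+(0,y_0)$, where $\nu$ is a positive measure on the circle of mass at most $1-|y_0|$. Taking the inner product of $z$ with $u$ gives
$$|y_0|+\tfrac12\int|w-u|^2d\nu\le\delta^2 .$$
By homogeneity $W_j(z)=\langle\nabla W_j(u),z\rangle$. On the circle, $|W_j(w)-\langle\nabla W_j(u),w\rangle|\le C3^j|w-u|^2$. Hence
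$$|y-W(z)|\le\delta^2+C\sum_j\min(3^{-j},3^j\delta^2)\le C'\delta .$$
By homogeneity, $\|(z,y)\|^2\ge|z|^2+\gamma|y-W(z)|^2$ everywhere, for some $\gamma>0$. So the line $\{0\}\times\mathbb R$ satisfies (1) uniformly, and its best approximation operator is $(z,y)\mapsto(0,y-W(z))$. By Hardy's theorem on the Weierstrass function [8], this operator is nowhere differentiable along the line $(1+it,0)$.

We now consider $B$ at a single normalized function $f$, with $\kappa$ the constant of Lemma 2(ii) for $f$. Define
$$\mathcal C=\{p\in G:\langle f,p\rangle\ge0\text{ on }E\},$$
$$X(p,\eta,t)=\{x\in X:\langle f(x),p(x)\rangle\le\eta,\ \sigma(x)\le\eta t\}.$$
The set $\mathcal C$ is the critical cone of perturbation theory, and the passage to a limiting critical direction below is standard there [5]. For $p\in\mathcal C$ and $\eta,t>0$, the set $X(p,\eta,t)$ is compact and contains every reference for $f$.

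**Theorem 12.** *Let $f$ be normalized. Then $B$ is Lipschitz at $f$ if and only if for every $p\in\mathcal C$ and $\varepsilon>0$ there is $\eta>0$ such that*
$$\min_{g\in G,\ \|g-p\|\le\varepsilon}\ \ \max_{x\in X(p,\eta,t)}\langle f(x),g(x)\rangle\le t\qquad(0<t<\eta). \tag{8}$$

**Proof.** Suppose that $B$ is not Lipschitz at $f$. There are $h_j\to f$ with $t_j=\|Bh_j\|>0$ and $\|h_j-f\|=o(t_j)$. We may assume $Bh_j/t_j\to p$, where $\|p\|=1$. The errors $e_j=h_j-Bh_j$ equal $f-t_jp+o(t_j)$. Since the distance to $G$ is 1-Lipschitz, $\|e_j\|=1+o(t_j)$. Lemma 3 with $w=-p$ shows that $p\in\mathcal C$, and that $\sigma=o(t_j)$ and $\langle f,p\rangle=o(1)$ on $E(e_j)$.

Take $\mu_j\in M(e_j)$. By Lemma 2, $\liminf[p,p]_{\mu_j}\ge\kappa$. For large $j$ and all $g\in G$ with $\|g-p\|\le\kappa/2$,
$$[f,g]_{\mu_j}=t_j[p,g]_{\mu_j}+o(t_j)>\kappa t_j/4 .$$
For each $\eta>0$, the support of $\mu_j$ eventually lies in $X(p,\eta,\kappa t_j/4)$. So the condition fails for $\varepsilon=\kappa/2$.

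Conversely, suppose that the condition fails for some $p$ and $\varepsilon$. Then (8) is false for pairs $(\eta_j,s_j)$ with $0<s_j<\eta_j\to0$. By the minimax theorem and Carathéodory's theorem there are probability measures
$$\nu_j=\sum_{i=0}^n\lambda_{ij}\delta_{y_{ij}},\qquad y_{ij}\in X(p,\eta_j,s_j),$$
such that $\xi_j=[f,\cdot\,]_{\nu_j}\in G^*$ satisfies $\xi_j(p)-\varepsilon\|\xi_j\|>s_j$. Put $t_j=\xi_j(p)$. Then
$$s_j<t_j\le\eta_j,\qquad \|\xi_j\|\le t_j/\varepsilon,\qquad \sigma(y_{ij})=o(t_j).$$
Also $a(y_{ij})(p)\to0$, by (4) and $p\in\mathcal C$. Every cluster point of $(\nu_j)$ lies in $M(f)$.

Pass to a subsequence along which $\xi_j/t_j$ converges, $a(y_{ij})\to a_i$, each $\lambda_{ij}/t_j$ converges in $[0,\infty]$, and the forms $[\cdot,\cdot]_{\nu_j}$ converge on $G$ to a form $Q$. Then $Q(g,g)\ge\kappa\|g\|^2$ and $a_i(p)=0$. Let $I$ be the set of indices with $\lambda_{ij}/t_j\to\infty$, and delete the other atoms from $\nu_j$. The limit $Q$ is unchanged, and now
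$$t_j^{-1}[f,\cdot\,]_{\nu_j}\to\xi\in G^*,\qquad \xi(p)=1 .$$

Let $\Gamma\subset G^*$ be the convex cone generated by $a(E)$ and the functionals $\pm a_i$, $i\in I$. Let $F$ be the set of $g\in G$ on which all elements of $\Gamma$ are nonnegative. Then $p\in F\subset\mathcal C$. Let $v$ minimize $Q(g,g)-2\xi(g)$ over $F$. Small positive multiples of $p$ give negative values, so $v\ne0$. The functional $\zeta=Q(v,\cdot)-\xi$ is nonnegative on $F$ and vanishes at $v$. By the bipolar theorem, $\zeta\in\overline\Gamma$.

Fix $0<\theta<1$ and choose a finite sum
$$\zeta'=\sum_l\beta_la(z_l)+\sum_{i\in I}c_ia_i,\qquad \beta_l\ge0,\ z_l\in E,$$
within $\theta^2$ of $\zeta$. The numbers $\beta_la(z_l)(v)$ are nonnegative and have sum $\zeta'(v)\le\theta^2\|v\|$. So the terms with $a(z_l)(v)>\theta$ have total weight at most $\theta\|v\|$. After discarding them we have $a(z_l)(v)\le\theta$ for all $l$, and $\|\zeta'-\zeta\|\le(1+\|v\|)\theta$.

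Put
$$r_j=f-t_jv,\qquad \tilde\nu_j=\nu_j+t_j\sum_l\beta_l\delta_{z_l}+t_j\sum_{i\in I}c_i\delta_{y_{ij}} .$$
By the definition of $I$, these measures are positive for large $j$. Their forms tend to $Q$ on $G$, and
$$t_j^{-1}[r_j,\cdot\,]_{\tilde\nu_j}\to\xi+\zeta'-Q(v,\cdot)=\zeta'-\zeta .$$
Since $v\in\mathcal C$, Lemma 3 gives $\|r_j\|^2\le1+o(t_j)$. Since $a_i(v)=0$ for $i\in I$, we have $|r_j|^2\ge1-2\theta t_j-o(t_j)$ on $\operatorname{supp}\tilde\nu_j$.

For large $j$, Lemma 4 gives $\tilde r$ with $B\tilde r=0$ and
$$\|\tilde r-r_j\|\le(1+6/\kappa)(2+\|v\|)\,\theta t_j .$$
The function $h=\tilde r+t_jv$ has $Bh=t_jv$ and $h-f=\tilde r-r_j$. As $v$ does not depend on $\theta$, the operator is not Lipschitz at $f$. □

If $Bf$ is strongly unique, then $\mathcal C=\{0\}$ by the strong Kolmogorov criterion, and (8) is trivial. If $X$ is finite, then $\langle f,p\rangle=0$ on $X(p,\eta,t)$ for small $\eta$, and (8) holds with $g=p$. This recovers the theorem of [3].

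For differentiability we need some more notation. Suppose that $E=\{x_1,\dots,x_q\}$ is itself a reference, so that $M(f)$ consists of one measure $\mu=\sum\lambda_i\delta_{x_i}$. Put
$$L=\{g\in G:\langle f,g\rangle=0\text{ on }E\},\qquad \tau(x)=\max_{g\in L,\ \|g\|\le1}|\langle f(x),g(x)\rangle| .$$
Then $\mathcal C=L$ and $\dim L=n-q+1$. By (4), the nonnegative function $\omega(s)=\max_X(s\tau-\sigma)$ is $o(s)$ as $s\downarrow0$.

For $\varphi\in Z$ let $D\varphi$ be the element $p\in G$ such that
$$\langle f,\varphi-p\rangle\text{ is constant on }E,\qquad [\varphi-p,g]_\mu=0\quad(g\in L). \tag{9}$$
The first condition is solvable and determines $p$ modulo $L$, because $\sum\lambda_ia(x_i)=0$ is the only relation among the $a(x_i)$. The second then determines $p$, by Lemma 2(ii). The operator $D$ is linear and bounded.

**Lemma 13.** *Let $f$ be normalized and let $E$ be a reference. There is $\Lambda>0$ with the following property. Suppose that $y_j\in X$, $\tau_j=\tau(y_j)>0$ and $t_j>0$ satisfy*
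$$t_j=o(\tau_j),\qquad \sigma(y_j)+\tau_j^2+\omega(\Lambda\tau_j)=o(t_j). \tag{10}$$
*Then for every $\varphi$ in a dense $G_\delta$ subset of $Z$, we have $\|B(f+t_j\varphi)\|>\tau_j/\Lambda$ for infinitely many $j$.*

**Proof.** Take $\Lambda=\max(12/\kappa,\,6/\min_i\lambda_i)$. For each $N$, the functions $\varphi$ that satisfy the inequality for some $j\ge N$ form an open set. By Baire's theorem it suffices to show that this set is dense.

By (10), $\tau_j$, $t_j$ and $\sigma(y_j)$ tend to zero. Since $E$ is finite, we may pass to a subsequence and renumber the $x_i$ so that $y_j\to x_1$. Fix $\varphi$, put $w=\varphi-D\varphi$, and let $c$ be the value of $\langle f,w\rangle$ on $E$.

We seek $v_j\in L$ and $\nu_j=\lambda_1\delta_{y_j}+\sum_{i\ge2}\lambda_{ij}\delta_{x_i}$ such that $r_j=f+t_jw-v_j$ satisfies
$$[r_j,g]_{\nu_j}=0\qquad(g\in G). \tag{11}$$
These are $n$ polynomial equations in $\dim L+q-1=n$ unknowns. Their parameters are $t_j$ and the values at $y_j$ of $f$, $w$ and a basis of $G$, all of which converge. The limiting system has the solution $(0,\lambda_2,\dots,\lambda_q)$, with linearization
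$$(v,\varepsilon_2,\dots,\varepsilon_q)\mapsto\sum_{i\ge2}\varepsilon_ia(x_i)-[v,\cdot\,]_\mu .$$
If this functional is zero, evaluation at $v\in L$ gives $v=0$, and then all $\varepsilon_i=0$. The implicit function theorem therefore gives solutions of (11) for large $j$, with $v_j\to0$ and $\lambda_{ij}\to\lambda_i$.

For $g\in L$, (11) reads
$$[v_j,g]_{\nu_j}=\lambda_1\langle f(y_j),g(y_j)\rangle+O(t_j)\|g\| .$$
As a functional on $L$, the left side has norm between $\frac\kappa2\|v_j\|$ and $2\|v_j\|$ for large $j$. The right side has norm $(\lambda_1+o(1))\tau_j$. Hence, for large $j$,
$$2\tau_j/\Lambda\le\|v_j\|\le\Lambda\tau_j/4 . \tag{12}$$

Uniformly on $X$,
$$|r_j|^2=1+\big(2t_j\langle f,w\rangle-\tfrac12\sigma\big)+\big(-2\langle f,v_j\rangle-\tfrac12\sigma\big)+O(\tau_j^2).$$
The first bracket is at most $2ct_j+o(t_j)$, by (4). The second is at most $\frac12\omega(\Lambda\tau_j)$, by (12). So $\|r_j\|^2\le1+2ct_j+o(t_j)$. On $\operatorname{supp}\nu_j$ we have $\sigma=o(t_j)$ and $\langle f,v_j\rangle=O(\tau_j^2)$, so $|r_j|^2=1+2ct_j+o(t_j)$ there.

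Lemma 4 now gives $\tilde r_j=r_j+o(t_j)$ with $B\tilde r_j=0$. The functions $\varphi_j=\varphi+(\tilde r_j-r_j)/t_j$ tend to $\varphi$, and
$$B(f+t_j\varphi_j)=B(\tilde r_j+t_jD\varphi+v_j)=t_jD\varphi+v_j .$$
By (10) and (12), the norm of this element exceeds $\tau_j/\Lambda$ for large $j$. □

**Theorem 14.** *For normalized $f$ the following are equivalent.*

(i) *$B$ is Gateaux differentiable at $f$.*

(ii) *$E$ is a reference and $B$ is Lipschitz at $f$.*

(iii) *$E$ is a reference and there is a constant $C$ such that*
$$|\langle f(x),g(x)\rangle|\le C\|g\|\,(1-|f(x)|^2)\qquad(x\in X,\ g\in L). \tag{13}$$

*When these conditions hold, the derivative is the operator $D$ defined by (9).*

**Proof.** We first show that (i) forces $E$ to be a reference. Let $R\subset E$ be a reference and suppose that $y\in E\setminus R$. Choose a continuous $\psi:X\to[0,1]$ with $\psi=0$ on $R$ and $\psi(y)=1$. For $g\in G$ with $\|g\|\le1$, put $\varphi_g=\psi(g-f)$. If $0\le t\le1$, then $f+t\varphi_g$ has norm 1 and equals $f$ on $R$. So $B(f+t\varphi_g)=0$, and the derivative in each direction $\varphi_g$ must be zero.

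For $g=0$ the left derivative then gives $B(f+t\psi f)=o(t)$ as $t\downarrow0$. Apply Lemma 3, with $w=\psi f$, to the errors of these functions. By Lemma 2(i), a cluster point of their extremal measures is a measure $\mu'\in M(f)$ with $\psi=1$ on its support. Now take $g\ne0$. For $t>0$ the function
$$f-t\varphi_g+tg=(1+t\psi)f+t(1-\psi)g$$
has norm at most $1+t$ and equals $(1+t)f$ on $\operatorname{supp}\mu'$. Hence $B(f-t\varphi_g)=-tg$, and the left derivative in the direction $\varphi_g$ is $g\neq0$. This contradiction shows that $E=R$.

Next suppose that $E$ is a reference and (13) fails. There are points $y_j$ with $\tau_j>j\sigma(y_j)$. Then $\sigma(y_j)\to0$, and so $\tau_j\to0$. The numbers $\varepsilon_j=\sigma(y_j)+\tau_j^2+\omega(\Lambda\tau_j)$ are $o(\tau_j)$, so $t_j=\sqrt{\varepsilon_j\tau_j}$ satisfies (10). By Lemma 13, $B(f+t_j\varphi)/t_j$ is unbounded for some $\varphi$. Thus each of (i) and (ii) implies (iii).

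Assume (iii). For $p\in\mathcal C=L$ we have $\langle f,p\rangle\le C\|p\|\eta t$ on $X(p,\eta,t)$. Theorem 12 therefore gives (ii), and the quotients $B(f+t\varphi)/t$ are bounded near $t=0$.

Let $p$ be their limit along a sequence $t_j\downarrow0$, and put $w=\varphi-p$. The corresponding errors are $e_j=f+t_jw+o(t_j)$, and measures $\mu_j\in M(e_j)$ converge to $\mu$. Lemma 3 gives $[f,w]_\mu=\max_E\langle f,w\rangle$, which is the first condition in (9). For $g\in L$, Lemma 3 and (13) give $[f,g]_{\mu_j}=o(t_j)$. Dividing $[e_j,g]_{\mu_j}=0$ by $t_j$ and passing to the limit gives the second condition. Hence $p=D\varphi$. Replacing $\varphi$ by $-\varphi$ handles $t\uparrow0$, and (i) follows. □

Condition (13) is automatic when $X$ is finite. It is also automatic when $k=1$, since then $L=\{0\}$ by Lemma 2(ii). This explains its absence from [2,9,13].

**Corollary 15.** *If $X$ is metrizable, $B$ is Lipschitz and Gateaux differentiable at each function of a dense subset of $Z$.*

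**Proof.** It suffices to approximate a normalized $f$. Choose a reference $R$, and define $L$ and $\tau$ with $R$ in place of $E$. The functions
$$f_\varepsilon=\frac{f}{1+\varepsilon\tau+\varepsilon\operatorname{dist}(\cdot,R)}$$
are normalized and tend to $f$ as $\varepsilon\downarrow0$. They satisfy $E(f_\varepsilon)=R$ and $1-|f_\varepsilon|^2\ge\varepsilon\tau/(1+\varepsilon)$. So Theorem 14(iii) holds for them. □

**Corollary 16.** *Let $k\ge2$, let $X$ be infinite, and let $G$ be any Haar subspace. There are $f,\varphi\in Z$ such that $t\mapsto B(f+t\varphi)$ is Hölder of no order $\alpha>\frac12$ at $0$. In particular, this curve is not in $W^{1,p}$ near $0$ for any $p>2$. Thus, for $k\ge2$, $B$ is Lipschitz at every function if and only if $X$ is finite.*

**Proof.** A basis of $G$, together with a continuous real function of infinite range, maps $X$ onto an infinite compact metric space $Y$. The space $C(Y,\mathbb R^k)$ is embedded isometrically in $Z$ and contains $G$. We may therefore assume that $X$ is metric.

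Let $q=\lfloor n/k\rfloor+1$. We claim that $G$ interpolates arbitrary data at any $q-1$ points. Otherwise there is a nontrivial relation $\sum\langle w_i,g(x_i)\rangle=0$ on $G$ at these points. Since $(q-1)k\le n$, some nonzero element of $G$ then vanishes at all of them. But a multiple of $\sum|w_i|\delta_{x_i}$ is extremal for any function of norm 1 that equals $w_i/|w_i|$ at $x_i$ whenever $w_i\ne0$. This contradicts Lemma 2(ii).

Choose $R=\{x_1,\dots,x_q\}$ with $x_1$ not isolated. Since $qk>n$, there is such a relation on $R$, and by the claim all $w_i\neq0$. Put $u_i=w_i/|w_i|$ and $L=\{g\in G:\langle u_i,g(x_i)\rangle=0\text{ for all }i\}$.

There is $g_0\in L$ such that $z=g_0(x_1)$ is a unit vector, necessarily orthogonal to $u_1$. If $q\ge2$, interpolate such a vector at $x_1$ and zero at $x_2,\dots,x_{q-1}$; the relation gives the condition at $x_q$. If $q=1$, then $L=G$, and Lemma 2(ii) applies.

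Let $\rho=\operatorname{dist}(\cdot,x_1)+|g_0-z|$. Choose $u\in Z$ with $\|u\|=1$, $u(x_i)=u_i$, and
$$u=u_1\cos\sqrt\rho+z\sin\sqrt\rho\quad\text{near }x_1 .$$
Put
$$\chi(x)=\max_{g\in L,\ \|g\|\le1}|\langle u(x),g(x)\rangle|,\qquad f=\frac{u}{1+\chi^2+\operatorname{dist}(\cdot,R)} .$$
Then $f$ is normalized and $E=R$ is a reference. Also $\sigma\ge\chi^2/2\ge\tau^2/2$, so $\omega(s)\le s^2/2$.

Near $x_1$ we have $\langle u,g_0\rangle=\sin\sqrt\rho+O(\rho)$. Hence $\tau\ge\chi/2\ge c\sqrt\rho$ for some $c>0$, and $\sigma\le2(\chi^2+\rho)\le C\tau^2$ there. If $y_j\to x_1$ and $y_j\ne x_1$, then $t_j=\tau_j^2\log(1/\tau_j)$ satisfies (10). Since $\tau_j/t_j^\alpha\to\infty$ for every $\alpha>\frac12$, Lemma 13 gives the required $\varphi$.

The remaining assertions follow from the embedding of $W^{1,p}$ in the Hölder class of order $1-1/p$ and from the finite case of Theorem 12. □

**Example 17.** Let $X$ be the unit circle, $G$ the complex constants, and
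$$f=\tfrac12(z+z^3)=e^{2i\theta}\cos\theta .$$
Then $E=\{\pm1\}$ is a reference, $L=i\mathbb R$, $\tau=|\cos\theta\sin2\theta|$ and $\sigma=\sin^2\theta$. So (13) fails, and $B$ is neither Lipschitz nor Gateaux differentiable at this polynomial.

The same holds for every $h$ close to $f$ in $C^2$. Let $c$ be the midpoint of a diameter $[h(\theta_1),h(\theta_2)]$ of $h(X)$. The function $|h-c|^2$ is $C^2$-close to $\cos^2\theta$, and it has critical points with equal values at $\theta_1$ and $\theta_2$, which lie near $0$ and $\pi$. These are therefore its only maxima. So $Bh=c$, and the two points form a reference. The vector $h'(\theta_1)$ is nonzero and orthogonal to $h(\theta_1)-c$. After normalization, $\tau$ vanishes to first order at $\theta_1$ and $\sigma$ to second order.

Thus Gateaux differentiability can fail on a whole $C^2$ ball, although $B$ is differentiable almost everywhere on each finite-dimensional section of that ball.

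We finish with the extension of Theorem 7 to operator norms. The positivity argument below is in the spirit of Pedersen's work on Chebyshev subspaces [17].

**Theorem 18.** *Theorem 7 and Corollary 8 remain true when $Z$ is a unital $C^*$-algebra and "Haar subspace" means a finite-dimensional real-linear subspace from which every element of $Z$ has a unique best approximation.*

**Proof.** We only have to replace the forms $[\cdot,\cdot]_\mu$. Let $e=e_s/\|e_s\|$. Call a state $\rho$ extremal if $\rho(e^*e)=1$ and $\operatorname{Re}\rho(e^*g)=0$ for $g\in G_s$.

Such a state exists. Otherwise separation gives $g\in G_s$ with $\operatorname{Re}\rho(e^*g)>0$ whenever $\rho(e^*e)=1$. Since $\|u\|^2=\max_\rho\rho(u^*u)$, compactness of the state space would then give $\|e-\varepsilon g\|<1$ for small $\varepsilon>0$.

For an extremal state put
$$[u,v]_\rho=\tfrac12\operatorname{Re}\big(\rho(u^*v)+\rho(e^*uv^*e)\big).$$
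Let $\xi$ be the cyclic unit vector of the representation associated with $\rho$, and let $\eta=e\xi$. Then $\|\eta\|=1$, $e^*\eta=\xi$, and
$$[u,v]_\rho=\tfrac12\operatorname{Re}\big((u\xi,v\xi)+(u^*\eta,v^*\eta)\big).$$
So the form is symmetric, $0\le[u,u]_\rho\le\|u\|^2$, and (3) holds for $e_s$.

Suppose that $g\in G_s$, $\|g\|\le1$ and $[g,g]_\rho=0$, so that $g\xi=g^*\eta=0$. Put
$$h=(1-|g^*|)^{1/2}\,e\,(1-|g|)^{1/2}.$$
Then $h\xi=\eta$, so $\|h-g'\|\ge\operatorname{Re}((h-g')\xi,\eta)=1$ for all $g'\in G_s$. For unit vectors $x,y$ in a faithful representation, the mixed Schwarz inequality gives
$$|((h-g)x,y)|\le\|(1-|g|)^{1/2}x\|\,\|(1-|g^*|)^{1/2}y\|+\||g|^{1/2}x\|\,\||g^*|^{1/2}y\|\le1 .$$
Since also $\|h\|\le1$, both $0$ and $g$ are best approximations to $h$. Hence $g=0$.

The pairs $(s,\rho)$ with $s\in K$ and $\rho$ extremal form a compact set, on which the forms vary continuously. So (6) holds, and the rest of the proofs of Theorem 7 and Corollary 8 is unchanged. □
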